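# SELF-CONCORDANT FAMILIES VERSUS SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

We ask whether a strongly self-concordant family, in the sense of Nesterov and Nemirovsky, can be shorter in its own metric than the family generated by the best barrier. For a linear objective over a convex cone the gain is at most a constant factor. For a nonlinear objective it is unbounded. A piecewise quadratic convex function of $n$ variables has an explicit family which is followed in a number of Newton steps independent of $n$, while every self-concordant barrier for its epigraph has parameter $\Omega(n^{1/4})$. Among smooth strongly convex objectives with bounded condition number, the exponent $1/4$ is the largest possible.

## Section 0. Introduction

The theory of [NN. 1989] has two layers. The first concerns *self-concordant families* $F_t$. Such a family carries a metric on the parameter axis, and Newton's method follows its minimizers at a cost proportional to the length travelled. The second layer produces families from a $\vartheta$-self-concordant barrier, with length $O(\vartheta^{1/2})$ per doubling of $t$. A general nonlinear objective is handled by passing to its epigraph.

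Later work has concentrated on the second layer. The best barrier parameter is at most the dimension [LY. 2021], and it has been determined or bounded from below for many sets [GT. 1998], [Hi. 2013], [FS. 2023], [ZFD. 2026]. The results on central paths in [NT. 2002], [NN. 2008], [AGV. 2022] also concern a fixed barrier. We have not found the following question in the literature: *is anything lost in going from the first layer to the second?*

We attach to each convex function $f$ its *speed* $\sigma(f)$. Up to a constant, this is the least uniform bound on the length per doubling of $t$ of a strongly self-concordant family with $F_t/t\to f$ (Definition 1.2). The speed $\sigma(G)$ of a set is that of its indicator function. Let $\vartheta(G)$ be the infimum of the parameters of self-concordant barriers for $G$. The answer has three parts.

**A. Constraints.** For a convex cone, $\sigma(G)\le\vartheta(G)^{1/2}\le4\sigma(G)$, and $\sigma(\mathbb R^m_+)=m^{1/2}$. For a bounded convex set, every single member of a family of speed $\sigma$ has central paths of length at most $\sigma$ per doubling.

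**B. Objectives.** For $f(x)=\frac12\sum_i\big(x_i^2+\beta_i(x_i)_+^2\big)$ with $0<\beta_i\le1$,
$$\sigma(f)^2\asymp1+\sum_i\beta_i^4,\qquad \sigma(\operatorname{epi}f)^2\asymp\vartheta(\operatorname{epi}f)\asymp1+\sum_i\beta_i^3 .$$
When $\beta_i=n^{-1/4}$, the passage to the epigraph raises the speed from $1$ to order $n^{1/8}$, whichever barrier or strongly self-concordant family is used afterwards.

**C. The size of the gain.** If $f$ is smooth and strongly convex, with bounded condition number and bounded speed, then $\vartheta(\operatorname{epi}f)=O(n^{1/4})$.

The closest earlier work is [BCLL. 2018]. There a smoothing homotopy for $\ell_p$-regression beats the iteration bound of every symmetric barrier for the $\ell_p$-ball, and a weaker lower bound is proved without symmetry. That homotopy is followed by first-order steps and lies outside the theory of self-concordance. Our separation occurs inside the theory, with Newton steps on both sides. Part A leads to the set-limited functions of [Ne. 2024].

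The lower bounds concern the metric of *strongly* self-concordant families, whose defining inequalities hold at all points. They do not bound the length of an individual trajectory or the complexity of a problem. The functions in B, for instance, are easy for the gradient method.

Below $E=\mathbb R^n$ with Euclidean norm $|\cdot|$, and $G\ne E$ is a closed convex set with nonempty interior. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute. We put $\|h\|_x=(D^2F(x)[h,h])^{1/2}$.

A convex $C^3$ function on an open convex set is *self-concordant* if $|D^3F(x)[h,h,h]|\le2\|h\|_x^3$. It is *strongly* self-concordant if it also tends to $\infty$ at the boundary. A strongly self-concordant $F$ on $\operatorname{int}G$ is a *$\vartheta$-barrier*, $\vartheta\ge1$, if $|DF(x)[h]|\le\vartheta^{1/2}\|h\|_x$. It is *$\nu$-limited* (set-limited in [Ne. 2024]) if
$$DF(x)[z-x]\le\nu\qquad(x\in\operatorname{int}G,\ z\in G).\tag{0.1}$$
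Integrating (0.1) along rays from an interior point gives
$$F(x)\ge-\nu\ln(1+|x|)-\text{const}.\tag{0.2}$$

We use these standard facts [NN. 1989], [NN. 1994].

* **(S1)** If $F$ is strongly self-concordant and $\|h\|_x<1$, then $x+h$ lies in its domain.
* **(S2)** For self-concordant $F$ we have $|D^3F[h_1,h_2,h_3]|\le2\prod_i\|h_i\|_x$. Its restriction $\phi$ to a line has either $\phi''\equiv0$ or $|((\phi'')^{-1/2})'|\le1$.
* **(S3)** Let $\Phi(x,y)$ be self-concordant, let $\Phi_{yy}$ be nondegenerate, and let $\psi(x)=\min_y\Phi(x,y)$ be attained at $y(x)$. Then $\psi\in C^3$. Its second and third derivatives along $h$ equal those of $\Phi$ along $\hat h=(h,Dy(x)[h])$, so $\psi$ is self-concordant.
* **(S4)** A $\vartheta$-barrier is $\vartheta$-limited, and $\vartheta(G)=O(n)$ for every $G$.

T.1.1, P.1.1, C.1.1 and L.3.1 refer to a theorem, a proposition, a corollary and a lemma. Each section ends with its proofs, inside which formulas are numbered locally.

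## Section 1. Families and their limits

**1.1. Normalized families.** We recall Definition 2.1 of [NN. 1989] in its strong form, with the parameters $\alpha(t)=1$ and $\mu(t)=t$. Dividing a family by $\alpha$ and taking $\mu/\alpha$ as the new parameter does not change its metric (Proposition 2.2 there). So the normalization only requires $\mu/\alpha$ to be an admissible parameter running over $(0,\infty)$.

**Definition 1.1.** A *normalized family* consists of self-concordant functions $F_t$ on nonempty open convex sets $Q_t\subset E$, $t>0$, with the following properties.

(i) The set $Q_*=\{(t,x):x\in Q_t\}$ is open. The function $F_t(x)$ and its first three derivatives in $x$ are continuous on $Q_*$, and the first two derivatives are continuously differentiable in $t$. The sets $\{(t,x)\in Q_*:F_t(x)\le C\}$ are closed in $(0,\infty)\times E$.

(ii) For some positive continuous $\xi,\eta$ and positive $\gamma\in C^1$, everywhere on $Q_*$,
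$$|\partial_tDF_t[h]-t^{-1}DF_t[h]|\le\xi(t)\,(D^2F_t[h,h])^{1/2},\tag{1.1}$$
$$|\partial_tD^2F_t[h,h]-(\ln\gamma)'D^2F_t[h,h]|\le2\eta(t)\,D^2F_t[h,h].\tag{1.2}$$

The metric of the family is
$$\rho_\lambda(a,b)=\operatorname*{osc}_{[a,b]}\ln\frac{\gamma(t)^{1/2}}t+\frac1\lambda\int_a^b\xi+\int_a^b\eta .\tag{1.3}$$
Its meaning is given by Corollary 2.1 of [NN. 1989]. Suppose the Newton decrement of $F_a$ at $x$, that is, the dual local norm of $DF_a(x)$, is at most $1/4$. If $\rho_{1/4}(a,b)\le5/9$, then after one Newton step the decrement of $F_b$ is at most $1/4$.

**1.2. The comparison inequality.** Our lower bounds for families rest on an integrated form of (1.1). Put $g_t=F_t/t$ and $\Omega(a,b)=\int_a^b\xi(t)t^{-1/2}dt$.

**Theorem 1.1.** In a normalized family the domain $Q_t=Q$ does not depend on $t$. For $a<b$ and all $x,z\in Q$,
$$\langle\nabla g_a(x)-\nabla g_b(z),\,z-x\rangle\le\tfrac14\,\Omega(a,b)^2.\quad■\tag{1.4}$$

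**Definition 1.2.** Let $f$ be a closed convex function. A normalized family is a *family for $f$* if $Q=\operatorname{int}\operatorname{dom}f$ and $g_t\to f$ pointwise on $Q$ as $t\to\infty$. It has *speed* $\sigma\ge1$ if one can take $\gamma(t)=t$ and $\xi(t)=\eta(t)=\sigma/t$. The infimum of the speeds of families for $f$ is $\sigma(f)$. A family for $G$ is a family for the indicator function of $G$.

Adding $t\langle c,x\rangle$ to $F_t$ preserves (1.1) and (1.2). So does restriction to an affine subspace $L$ which meets $Q$. Thus a single family for $f$ serves all the problems
$$f(x)+\langle c,x\rangle\to\min\mid x\in L.\tag{1.5}$$
At speed $\sigma$, each Newton step allows us to multiply $t$ by $\exp(1/(10\sigma))$.

**Corollary 1.1.** A family for $f$ satisfies, for all $x,z\in Q$,
$$DF_t(x)[z-x]\le t\,f'(z;z-x)+\tfrac t4\,\Omega(t,\infty)^2.\tag{1.6}$$
At speed $\sigma$ the last term equals $\sigma^2$. ■

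Inequality (1.6) is of the type that defines the enlargement of a monotone operator [BIS. 1997]. It says that the *gradient* of $g_t$ approximates that of $f$. It does not require the values to be close.

**1.3. Families generated by barriers.**

**Proposition 1.1.** $\sigma(G)\le\vartheta(G)^{1/2}$. If $\operatorname{dom}f$ has nonempty interior, then $\sigma(f)\le\vartheta(\operatorname{epi}f)^{1/2}+\frac12$. ■

**1.4. Proofs of the results**

**1.4.1. Theorem 1.1.**

$1^0$. Fix $x_0$ and $h$, and let $p(t,s)=Dg_t(x_0+sh)[h]$ and $\omega(t)=\xi(t)t^{-1/2}$. Then $p\in C^1$, $p_s\ge0$, and (1.1) reads
$$|p_t|\le\omega\sqrt{p_s}.\tag{1}$$
Write $\Omega=\Omega(a,b)$ and $v(t)=\Omega(a,t)/\Omega$.

$2^0$. Since $Q_*$ is open, every $t_0$ has a neighbourhood $J$ on which the sets $Q_t$ share a point $x_0$. Take $a<b$ in $J$, $x\in Q_a$, $h=x-x_0$ and $\delta\in(0,1)$. Put $s(t)=1-\delta v(t)$. As long as $x_0+s(t)h\in Q_t$, (1) gives
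$$\frac d{dt}p(t,s(t))\le\omega\Big(\sqrt{p_s}-\frac{\delta p_s}\Omega\Big)\le\frac{\omega\Omega}{4\delta}.$$
By convexity $g_t(x_0+sh)\le g_t(x_0)+s\,p(t,s)$, so $F_t$ is bounded above along this curve. The sublevel sets are closed and $Q_*$ is open, so the curve stays in $Q_*$ up to $t=b$.

Thus $x_0+(1-\delta)(x-x_0)\in Q_b$. Every point of the open set $Q_a$ has this form, so $Q_a\subset Q_b$. Inequality (1) is invariant under reversal of time, so also $Q_b\subset Q_a$. Hence $Q_t$ is locally constant, and therefore constant.

$3^0$. Now take $x_0=x$ and $h=z-x$. By (1),
$$\frac d{dt}p(t,v(t))\ge\omega\Big(\frac{p_s}\Omega-\sqrt{p_s}\Big)\ge-\frac{\omega\Omega}4 .$$
Therefore $p(a,0)-p(b,1)\le\Omega^2/4$, which is (1.4). ■

**1.4.2. Corollary 1.1.** For small $\delta>0$, convexity gives $Dg_b(z)[h]\le(g_b(z+\delta h)-g_b(z))/\delta$. Hence $\limsup_{b\to\infty}Dg_b(z)[h]\le f'(z;h)$. Let $b\to\infty$ in (1.4). At speed $\sigma$ we have $\Omega(t,\infty)=2\sigma t^{-1/2}$. ■

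**1.4.3. Proposition 1.1.** For a barrier $F$ on $G$, take $F_t\equiv F$.

Now let $F(r,x)$ be a $\vartheta$-barrier for $\operatorname{epi}f=\{r\ge f(x)\}$, and put $F_t(x)=\min_r\{tr+F(r,x)\}$. By (0.2) and (S1), the minimum is attained at a unique point $r=r(t,x)$, where $F_{rr}>0$. The gradient of $F_t(x)$ in $(t,x)$ is $(r,F_x)$, which is of class $C^2$. By (S3), $F_t$ is self-concordant.

By (S4), $0<r-f(x)\le\vartheta/t$. Since $\partial_tF_t=r$, we get $F_t/t\to f$.

Let $x\to\partial Q$ and $t\to t_0>0$. Along a subsequence with $r$ bounded, $F(r,x)\to\infty$. Along one with $r\to\infty$, we have $tr+F\to\infty$ by (0.2). So the sublevel sets are closed.

Put $e=(1,0)$ and $\hat h=(D_xr[h],h)$. Since $DF[e]=-t$,
$$t\,\partial_tDF_t[h]-DF_t[h]=-DF[\hat h],\qquad \partial_tD^2F_t[h,h]=-D^3F[\hat h,\hat h,e]/\|e\|^2 .$$
Here $\|\hat h\|^2=D^2F_t[h,h]$ and $t\le\vartheta^{1/2}\|e\|$. By (S2), inequalities (1.1) and (1.2) hold with $\gamma=t$, $t\xi=\vartheta^{1/2}$ and $t\eta=\vartheta^{1/2}+\frac12$. ■

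## Section 2. Families for convex sets

**2.1. Freezing a family.** Let $\nu(G)$ be the infimum of those $\nu$ for which $G$ has a $\nu$-limited function.

**Theorem 2.1.** (i) Every member of a family of speed $\sigma$ for $G$ is $\sigma^2$-limited, and
$$1\le\nu(G)\le\sigma(G)^2\le\vartheta(G)\le\nu(G)^2.\tag{2.1}$$

(ii) Let $G$ be bounded and let $F$ be a member of such a family. For every $c$ and $\tau>0$, the part of the central path $x(s)=\arg\min\{s\langle c,x\rangle+F(x)\}$ with $\tau\le s\le2\tau$ has length at most $\sigma$ in the metric $D^2F$.

(iii) Every family for $G$, with arbitrary $\gamma,\xi,\eta$, satisfies
$$\limsup_{T\to\infty}\frac1{\ln T}\int_1^T\xi(t)\,dt\ge\nu(G)^{1/2}.\quad■$$

By (iii), a lower bound on $\nu(G)$ cannot be evaded by spreading the length (1.3) unevenly along the axis.

**2.2. Polyhedra and cones.**

**Theorem 2.2.** (i) Suppose that exactly $k$ facets of a polyhedron $G$ meet at some point, and that their normals are linearly independent. Then $\nu(G)\ge k$. In particular, $\sigma(\mathbb R^m_+)=m^{1/2}$.

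(ii) If $G$ is a cone, every $\nu$-limited function for $G$ yields a logarithmically homogeneous $16\nu$-barrier. Consequently
$$\sigma(G)\le\vartheta(G)^{1/2}\le4\sigma(G).\quad■$$

Part (i) extends Proposition 3.7 of [NN. 1989] from barriers to families, and we adapt its proof. In (ii) the barrier is recovered from one level surface. The view of a conic barrier as a centro-affine hypersurface is Hildebrand's; see [Hi. 2022].

**2.3. Proofs of the results**

**2.3.1. Theorem 2.1.**

$1^0$. The first assertion is C.1.1 with $f=0$ on $\operatorname{int}G$. Together with P.1.1 it gives the two middle inequalities of (2.1). By (S1) and (0.1), a $\nu$-limited $F$ satisfies $|DF[h]|\le\nu\|h\|_x$. This gives the last inequality once we know that $\nu\ge1$.

Let $\phi(r)$, $0<r<2R$, be the restriction of $F$ to an open segment in $\operatorname{int}G$ whose end $r=0$ lies on $\partial G$. Then $\phi''(r)\ge r^{-2}$ by (S1), and $\phi'(R)\le\nu/R$ by (0.1). Hence
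$$-s\,\phi'(s)\ge1-s(1+\nu)/R\qquad(0<s<R).\tag{1}$$
The left side is at most $\nu$. Letting $s\to0$ gives $\nu\ge1$.

$2^0$. Along the central path, $\|\dot x\|_x^2=-\langle c,\dot x\rangle$. Therefore
$$\int_\tau^{2\tau}\|\dot x\|_x^2\,ds=\tau^{-1}DF(x(\tau))[x(2\tau)-x(\tau)]\le\sigma^2/\tau .$$
Cauchy's inequality gives (ii).

$3^0$. Let $\ell(t)=\int_1^t\xi$, and suppose $\ell(t)\le s\ln t+C$ for $t\ge1$. By C.1.1, $\Omega(a,\infty)\ge2(\nu(G)/a)^{1/2}$ for every $a$. Multiply by $1/(2\sqrt a)$ and integrate over $1\le a\le T$:
$$\nu(G)^{1/2}\ln T\le\int_1^\infty\xi(t)\min\{1,\sqrt{T/t}\}\,dt=\frac{\sqrt T}2\int_T^\infty\frac{\ell(t)}{t^{3/2}}\,dt\le s(\ln T+2)+C.$$
Hence $s\ge\nu(G)^{1/2}$. ■

**2.3.2. Theorem 2.2.**

$1^0$. Choose coordinates in which $G$ coincides near the origin with $\{x_1,\dots,x_k\ge0\}$. Let $x=s(e_1+\dots+e_k)$. Apply (1) of 2.3.1 in each of the directions $e_1,\dots,e_k$, with a fixed small $R$, and add:
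$$\nu\ge DF(x)[0-x]\ge k-ks(1+\nu)/R.$$
Let $s\to0$. For the orthant, the logarithmic barrier gives the matching upper bound.

$2^0$. Let $G$ be a cone and put $a(x)=-DF(x)[x]$. We claim that
$$1\le\|x\|_x\le a(x)\le\nu.\tag{1}$$
The outer inequalities follow from (S1) and (0.1), applied to the boundary point $0$.

For the middle one, let $\phi(s)=F(sx)$. Taking $z=s'x$ in (0.1) with $s'\to\infty$ shows that $\phi'\le0$. By (S2), $\phi''(s)\ge(\|x\|_x^{-1}+s-1)^{-2}$ for $s\ge1$. Thus $a(x)\ge\int_1^\infty\phi''\ge\|x\|_x$.

By (1), the equation $F(e^{\Psi(x)}x)=0$ defines a $C^3$ function $\Psi$ on $\operatorname{int}G$, and $\Psi(sx)=\Psi(x)-\ln s$. As $x$ approaches a boundary point, $F(sx)\to\infty$ for each fixed $s$, so $\Psi(x)\to\infty$.

$3^0$. By homogeneity it suffices to estimate the derivatives of $\Psi$ at a point with $F(x)=0$. Let $DF(x)[h]=0$ and $\psi(r)=\Psi(x+rh)$. Differentiating the identity $F(e^{\psi(r)}(x+rh))=0$ at $r=0$ gives
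$$\psi'=0,\qquad a\psi''=\|h\|_x^2,\qquad a\psi'''=D^3F[h,h,h]+3\psi''D^2F[h,x].$$
By (1), $|D^2F[h,x]|\le a\|h\|_x$. Hence
$$|\psi'''|\le5\|h\|_x^3/a\le5\nu^{1/2}(\psi'')^{3/2}.$$

Every direction has the form $h+bx$ with $h$ as above, and
$$\Psi(x+r(h+bx))=-\ln(1+br)+\psi\big(r/(1+br)\big).$$
The first three derivatives of this expression at $r=0$ are
$$-b,\qquad m^2:=b^2+\psi'',\qquad \psi'''-2b^3-6b\psi''.$$
Since $|b|(6m^2-4b^2)\le2\sqrt2\,m^3$, the third is at most $8\nu^{1/2}m^3$ in absolute value. Also $|b|\le m$. Thus $16\nu\Psi$ is a $16\nu$-barrier. The last assertion follows from (2.1). ■

## Section 3. Families for nonlinear objectives

**3.1. A family faster than every barrier.** Consider the asymmetric least squares loss [NP. 1987]
$$f_\beta(x)=\tfrac12\sum_{i=1}^n\big(x_i^2+\beta_i(x_i)_+^2\big),\qquad0<\beta_i\le1.\tag{3.1}$$
Let $U$ be a random variable with density $(1-|u|)_+$. The function $\chi(v)=\frac12\mathbf E(v+U)_+^2$ is piecewise polynomial and of class $C^3$. Put
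$$F_t(x)=\frac t2|x|^2+\sum_{i=1}^n\beta_i^3\,\chi\big(\sqrt t\,x_i/\beta_i\big).\tag{3.2}$$

**Theorem 3.1.** (i) Formula (3.2) defines a family for $f_\beta$ of speed $\max\{1,\frac1{12}(\sum_i\beta_i^4)^{1/2}\}$. This speed is optimal in order:
$$\sigma(f_\beta)^2\asymp1+\sum_i\beta_i^4.$$

(ii) For $G=\operatorname{epi}f_\beta$,
$$\nu(G)\asymp\sigma(G)^2\asymp\vartheta(G)\asymp1+\sum_i\beta_i^3.\quad■$$

**Corollary 3.1.** Let $\beta_i=n^{-1/4}$ for all $i$. Given $c$, $L$ and any $x_0\in L$, put $\Gamma=|\nabla f_\beta(x_0)+c|$. Path-following with the family (3.2) solves (1.5) to accuracy $\varepsilon$ in $O(\ln(2+\Gamma^2/\varepsilon))$ Newton steps. Every barrier for $\operatorname{epi}f_\beta$ has parameter $\Omega(n^{1/4})$, and every family for this set has speed $\Omega(n^{1/8})$. ■

**Comments.** To make the $i$-th term self-concordant at $t=1$, one smooths it on an interval of length about $\beta_i$. This changes its derivative by about $\beta_i^2$ and its value by about $\beta_i^3$. A family pays for the error in the gradient, whose squared norm is about $\sum\beta_i^4$. A barrier has to locate the boundary of the epigraph, so it pays for the error in the value.

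By Proposition 3.8 of [NN. 1989], the bound on the parameter also holds for coverings of the epigraph which contain no lines and have bounded fibres. That very smooth approximation becomes impossible in high dimension is a phenomenon found in [NS. 1973]. We measure it by Lindeberg's replacement method [Li. 1922].

The upper bound for the speed does not need separability. We write $I\le f''\le\kappa I$ if $f-\frac12|x|^2$ and $\frac\kappa2|x|^2-f$ are finite convex functions on $E$.

**Proposition 3.1.** If $I\le f''\le(1+\beta)I$ with $0<\beta\le1$, then $\sigma(f)=O(1+\beta^2n^{1/2})$. ■

By T.3.1 this order is attained.

**3.2. How large the gain can be.**

**Theorem 3.2.** Let $f:E\to\mathbb R$ have a family of speed $\sigma$.

(i) If $M^{-1}tI\le\nabla^2F_t\le MtI$ everywhere, then
$$\vartheta(\operatorname{epi}f)\le O(M^{11})\,\sigma^{3/2}n^{1/4}.$$

(ii) If $I\le f''\le\kappa I$, the hypothesis of (i) holds automatically with $M=144\kappa\sigma^2$. In particular, $\vartheta(\operatorname{epi}f)\le O(\kappa^{11}\sigma^{24})\,n^{1/4}$. ■

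For bounded $M\ge2$, part (i) is sharp throughout the range $1\le\sigma\le n^{1/2}$: take $\beta_i=\sigma^{1/2}n^{-1/4}$ in T.3.1. Part (ii) shows that the exponent in C.3.1 is the best possible for well-conditioned objectives. We do not know whether a larger gap occurs for general convex functions.

**3.3. Proofs of the results**

**3.3.1. Two tools.** Fix a $C^\infty$ function $\lambda:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Let $\zeta$ be a standard Gaussian vector. We write $|D^3q|\le L$ if $|D^3q(x)[h,h,h]|\le L|h|^3$ for all $x,h$.

The first tool is Gaussian smoothing. Let $\nabla w$ be $\beta$-Lipschitz and let $w_r(x)=\mathbf E\,w(x+r\zeta)$. Then
$$|w_r-w|\le\tfrac12\beta nr^2,\quad|\nabla w_r-\nabla w|\le\beta r\sqrt n,\quad\|\nabla^2w_r\|\le\beta,\quad|D^3w_r|\le\beta/r.\tag{3.3}$$
The first three bounds are immediate. The last follows from
$$D^3w_r(x)[h,h,h]=r^{-1}\mathbf E\big\{D^2w(x+r\zeta)[h,h]\,\langle\zeta,h\rangle\big\}.$$

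The second tool turns approximations of the *values* of $f$ into a barrier.

**Lemma 3.1.** Let $f:E\to\mathbb R$ be convex and let $M,\Theta\ge1$. Suppose that for each $t>0$ there is $q_t\in C^3(E)$ with
$$|q_t-f|\le\Theta/t,\qquad M^{-1}I\le\nabla^2q_t\le MI,\qquad|D^3q_t|\le M^2\sqrt t.$$
Then $\vartheta(\operatorname{epi}f)=O(M^9\Theta)$.

*Proof.* $1^0$. Let $c=c_0M^{-2}$, where $c_0$ is a small absolute constant. For $j\in\mathbb Z$ let $p_j=q_t$ with $t=\Theta e^j/c$, and let $d_j=p_{j+1}-p_j$. Then $|d_j|\le2ce^{-j}$ and $\|\nabla^2d_j\|\le M$. Taylor's formula gives $|\nabla d_j|\le2ce^{-j}/s+Ms/2$ for every $s>0$, so
$$|\nabla d_j|\le2(cM)^{1/2}e^{-j/2}.$$

Define a $C^3$ function on $\mathbb R\times E$ by
$$R(\theta,x)=e^{-\theta}+p_j(x)+\lambda(\theta-j)\,d_j(x),\qquad j\le\theta\le j+1.$$
Each of the quantities $e^\theta(R-f)$, $-e^\theta R_\theta$ and $e^\theta R_{\theta\theta}$ equals $1+O(c)$. Moreover, $R_{xx}\ge M^{-1}I$ and $e^{\theta/2}|R_{\theta x}|=O((c_0/M)^{1/2})$.

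Let $k=(a,h)$ and $N^2=a^2+e^\theta|h|^2$. For small $c_0$ we obtain
$$e^\theta D^2R[k,k]\ge\tfrac12\big(a^2+e^\theta|h|^2/M\big),\qquad e^\theta|D^3R[k,k,k]|\le O(M^3\Theta^{1/2})N^3.\tag{1}$$
In the second estimate the term with $R_{xxx}$ gives the stated bound, and the other terms are $O(M)N^3$.

$2^0$. For $r>f(x)$, the equation $R(\theta,x)=r$ defines a $C^3$ function $\theta(r,x)$. It tends to $\infty$ at the boundary of the epigraph. Restrict it to a line whose direction has $x$-component $h$. With $k=(\theta',h)$ and $e_0=(1,0)$, differentiation gives
$$-R_\theta\,\theta''=D^2R[k,k],\qquad-R_\theta\,\theta'''=D^3R[k,k,k]+3\theta''D^2R[k,e_0].$$
By (1), $(\theta')^2\le4\theta''$ and $N^2\le4M\theta''$. Cauchy's inequality for the positive form $D^2R$ gives $e^\theta|D^2R[k,e_0]|=O((\theta'')^{1/2})$. Hence
$$|\theta'''|\le O(M^{9/2}\Theta^{1/2})(\theta'')^{3/2}.$$
So $\Lambda\theta$ is a $4\Lambda$-barrier for a suitable $\Lambda=O(M^9\Theta)$. ■

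**3.3.2. Theorem 3.1.**

$1^0$. *Upper bounds.* We have $\chi'''(v)=(1-|v|)_+$ and
$$0\le\chi''\le1,\qquad0\le\chi'(v)-v_+\le\tfrac16,\qquad0\le\chi(v)-\tfrac12v_+^2\le\tfrac1{12}.$$
Hence $tI\le\nabla^2F_t\le2tI$ and $|D^3F_t|\le t^{3/2}$, so $F_t$ is self-concordant. Also
$$|g_t-f_\beta|\le\frac{\sum\beta_i^3}{12t},\qquad|\nabla g_t-\nabla f_\beta|\le\frac{(\sum\beta_i^4)^{1/2}}{6\sqrt t}.\tag{1}$$

With $v_i=\sqrt t\,x_i/\beta_i$, differentiation gives
$$t\,\partial_tDF_t[h]-DF_t[h]=\frac{\sqrt t}2\sum_i\beta_i^2\big(v_i\chi''(v_i)-\chi'(v_i)\big)h_i,$$
$$t\,\partial_tD^2F_t[h,h]-D^2F_t[h,h]=\frac t2\sum_i\beta_iv_i\chi'''(v_i)h_i^2 .$$
The function $v\chi''-\chi'$ vanishes for $|v|\ge1$ and has derivative $v\chi'''$. Its absolute value is therefore at most $1/6$. Also $|v\chi'''|\le1/4$. This proves the stated speed.

By (1), L.3.1 applies with $q_t=g_t$ and $M=2$. It gives $\vartheta(G)=O(1+\sum\beta_i^3)$.

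$2^0$. *The Moreau envelope.* A competing barrier or family may have very large second derivatives, and then self-concordance says little about its third derivatives. We remove this difficulty by taking Moreau envelopes. The envelope of $f_\beta$ is
$$\bar f(w)=\min_z\{f_\beta(z)+\tfrac12|w-z|^2\}=\tfrac14|w|^2+\tfrac12\sum_i\delta_i(w_i)_+^2,$$
where $\delta_i=\beta_i/(4+2\beta_i)\ge\beta_i/6$.

$3^0$. *Lower bound in* (i). Take any family of speed $\sigma$ for $f_\beta$, and let
$$\psi(w)=\min_x\{F_1(x)+\tfrac12|w-x|^2\}.$$
The function $\psi-\frac12|w|^2$ is an infimum of affine functions, so $\nabla^2\psi\le I$. By (S3), $|D^3\psi|\le2$.

Let $x$ and $z$ be the minimizers defining $\psi(w)$ and $\bar f(w)$. Then
$$\nabla\psi(w)=\nabla F_1(x)=w-x,\qquad\nabla\bar f(w)=\nabla f_\beta(z)=w-z.$$
So C.1.1 gives $|z-x|^2\le\sigma^2$. In other words, $u=\bar f-\psi$ satisfies $|\nabla u|\le\sigma$.

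Let $W_i=r_i\zeta_i$ with $r_i=\delta_i/12$. Direct computation and Gaussian integration by parts give, respectively,
$$\mathbf E\,\partial_i\bar f(W)(\zeta_i^2-1)=\frac{\delta_ir_i}{\sqrt{2\pi}}\ge\frac{\delta_ir_i}3,\qquad\mathbf E\,\partial_i\psi(W)(\zeta_i^2-1)=r_i^2\,\mathbf E\,\partial_i^3\psi(W)\le2r_i^2 .$$
Hence $\mathbf E\,\partial_iu(W)(\zeta_i^2-1)\ge\delta_i^2/72$. Cauchy's inequality yields $(\delta_i^2/72)^2\le2\,\mathbf E(\partial_iu(W))^2$. Summing over $i$, we get $\sum\delta_i^4\le2\cdot72^2\sigma^2$.

$4^0$. *Lower bound in* (ii). By (2.1), it suffices to show that every $\nu$-limited function $F(r,z)$ for $G$ has $\nu=\Omega(\sum\beta_i^3)$. For $y=(r,z)$ put
$$c_w(y)=r+\tfrac12|w-z|^2,\qquad\psi_\tau(w)=\min_y\{\tau c_w(y)+F(y)\}.$$
The function $c_w$ grows at least linearly on $G$, so by (0.2) the minimum is attained, at a point $y_\tau$. The set $G$ contains no line, so $D^2F$ is nondegenerate by (S1). As in $3^0$, we get $\nabla^2\psi_\tau\le\tau I$ and $|D^3\psi_\tau|\le2\tau^{3/2}$.

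For $y\in G$, convexity and (0.1) give
$$\tau\big(c_w(y_\tau)-c_w(y)\big)\le DF(y_\tau)[y-y_\tau]\le\nu.$$
Since $\min_Gc_w=\bar f(w)$, the derivative $\partial_\tau\psi_\tau(w)=c_w(y_\tau)$ lies between $\bar f(w)$ and $\bar f(w)+\nu/\tau$. Thus $\psi=\psi_2-\psi_1$ satisfies
$$0\le\psi-\bar f\le\nu,\qquad|D^3\psi|\le8.\tag{2}$$

Let $X_1,\dots,X_n$ be independent, with $X_i=2r_i$ with probability $1/3$ and $X_i=-r_i$ with probability $2/3$. Then
$$\mathbf E\bar f(X)-\mathbf E\bar f(-X)=\tfrac13\sum_i\delta_ir_i^2.$$
The variables $X_i$ and $-X_i$ have the same first two moments, and $\mathbf E|X_i|^3=\frac{10}3r_i^3$. Change the signs one coordinate at a time. By Taylor's formula, the $i$-th change alters $\mathbf E\psi$ by at most $2\cdot\frac86\cdot\frac{10}3r_i^3\le9r_i^3$. So (2) gives
$$\nu\ge\sum_i\big(\tfrac13\delta_ir_i^2-9r_i^3\big).$$
With $r_i=\delta_i/54$, the right side equals $\sum\delta_i^3/(6\cdot54^2)$. ■

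**3.3.3. Corollary 3.1.** The family has speed $1$, and $|\nabla g_t-\nabla f_\beta|\le1/(6\sqrt t)$. Let $P$ be the orthoprojector onto the direction space of $L$. The Newton decrement of $F_t+t\langle c,\cdot\rangle$ on $L$ lies between $\sqrt{t/2}\,|P(\nabla g_t+c)|$ and $\sqrt t\,|P(\nabla g_t+c)|$.

We may assume $\Gamma>0$. At $t_0=(20\Gamma)^{-2}$ the decrement at $x_0$ is less than $1/4$. Each Newton step then multiplies $t$ by $e^{1/10}$ and keeps the decrement at most $1/4$. At such a point $|P(\nabla f_\beta+c)|\le t^{-1/2}$, so by strong convexity the residual is at most $1/(2t)$. The lower bounds are T.3.1(ii). ■

**3.3.4. Proposition 3.1.** Let $p_j(x)=\mathbf Ef(x+\beta e^{-j/2}\zeta)$. Then $I\le\nabla^2p_j\le(1+\beta)I$. Applying (3.3) to $f-\frac12|x|^2$ gives
$$|D^3p_j|\le e^{j/2},\qquad|\nabla p_j-\nabla f|\le\beta^2\sqrt n\,e^{-j/2}.$$
For $j\le\ln t\le j+1$ put $g_t=p_j+\lambda(\ln t-j)(p_{j+1}-p_j)$ and $F_t=tg_t$. Then $g_t\to f$, $\nabla^2g_t\ge I$ and $|D^3g_t|\le2\sqrt t$. So $F_t$ is self-concordant. Finally,
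$$t\,\partial_tDF_t[h]-DF_t[h]=t^2\partial_tDg_t[h]=O(\beta^2\sqrt n)\sqrt t\,|h|,$$
$$t\,\partial_tD^2F_t[h,h]-D^2F_t[h,h]=t^2\partial_tD^2g_t[h,h]=O(\beta)\,t|h|^2.\quad■$$

**3.3.5. Theorem 3.2.**

$1^0$. If $\sigma>n^{1/2}$, then (i) follows from (S4). Let $\sigma\le n^{1/2}$ and fix $t$. By (1.1), $|\partial_s\nabla g_s|\le\sigma M^{1/2}s^{-3/2}$. Hence $u=f-g_t$ is Lipschitz with constant $\ell=2\sigma(M/t)^{1/2}$.

Put $\beta=\sigma^{1/2}n^{-1/4}/(2M)$. We use the regularization of Lasry and Lions [LL. 1986]:
$$w(x)=\sup_y\Big\{\inf_z\big[u(z)+\tfrac\beta4|y-z|^2\big]-\tfrac\beta2|x-y|^2\Big\}.$$
The inner infimum is semiconcave with constant $\beta/2$. So $w$ is both semiconcave and semiconvex with constant $\beta$, that is, $\nabla w$ is $\beta$-Lipschitz. The infimum lowers an $\ell$-Lipschitz function by at most $\ell^2/\beta$, and the supremum raises one by at most $\ell^2/(2\beta)$. Thus $|w-u|\le\ell^2/\beta$.

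Let $q_t=g_t+w_r$ with $r=\beta/\sqrt t$. By (3.3),
$$t\,|q_t-f|\le4\sigma^2M/\beta+\tfrac12n\beta^3\le9M^2\sigma^{3/2}n^{1/4},$$
$$(2M)^{-1}I\le\nabla^2q_t\le2MI,\qquad|D^3q_t|\le(2M^{3/2}+1)\sqrt t .$$
Now L.3.1, with $2M$ in place of $M$, proves (i).

$2^0$. Let $I\le f''\le\kappa I$. By C.1.1, for all $h$,
$$\langle\nabla g_t(x)-\nabla f(x),h\rangle\le\kappa|h|^2+\sigma^2/t.$$
Hence $|\nabla g_t-\nabla f|\le d/\sqrt t$, where $d=2\sigma\sqrt\kappa\ge2$.

For $|h|=1$ put $\phi(s)=F_t(x+sh/\sqrt t)$ and $b=\phi''(0)^{1/2}$. For $s\ge0$, the increment $\Delta(s)=\phi'(s)-\phi'(0)$ satisfies
$$s-2d\le\Delta(s)\le\kappa s+2d.$$
By (S2), $\Delta(s)\ge b^2s/(1+bs)$, and $\Delta(s)\le b^2s/(1-bs)$ when $bs<1$.

If $b\le1/(6d)$, the choice $s=3d$ gives $d\le1/(6d)$, which is false. If $b\ge6d$, the choice $s=1/b$ gives $3d\le\kappa/(6d)+2d$, which is also false. So $b^2=D^2g_t(x)[h,h]$ lies between $(6d)^{-2}$ and $(6d)^2=144\kappa\sigma^2$. ■

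## REFERENCES

[AGV. 2022] Allamigeon X., Gaubert S., Vandame N. No self-concordant barrier interior point method is strongly polynomial. STOC 2022; arXiv:2201.02186.

[BCLL. 2018] Bubeck S., Cohen M.B., Lee Y.T., Li Y. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. STOC 2018; arXiv:1711.01328.

[BIS. 1997] Burachik R.S., Iusem A.N., Svaiter B.F. Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. 5 (1997).

[FS. 2023] Fawzi H., Saunderson J. Optimal self-concordant barriers for quantum relative entropies. SIAM J. Optim. 33 (2023); arXiv:2205.04581.

[GT. 1998] Güler O., Tunçel L. Characterization of the barrier parameter of homogeneous convex cones. Math. Program. 81 (1998).

[Hi. 2013] Hildebrand R. A lower bound on the barrier parameter of barriers for convex cones. Math. Program. 142 (2013), 311–329.

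[Hi. 2022] Hildebrand R. Projectively self-concordant barriers. Math. Oper. Res. 47 (2022).

[Li. 1922] Lindeberg J.W. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15 (1922).

[LL. 1986] Lasry J.-M., Lions P.-L. A remark on regularization in Hilbert spaces. Israel J. Math. 55 (1986).

[LY. 2021] Lee Y.T., Yue M.-C. Universal barrier is $n$-self-concordant. Math. Oper. Res. 46 (2021); arXiv:1809.03011.

[Ne. 2024] Nesterov Yu. Set-limited functions and polynomial-time interior-point methods. J. Optim. Theory Appl. 202 (2024).

[NN. 1989] Nesterov Ju.E., Nemirovsky A.S. Self-concordant functions and polynomial-time methods in convex programming. Central Economic and Mathematical Institute, Moscow, 1989.

[NN. 1994] Nesterov Yu., Nemirovskii A. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.

[NN. 2008] Nesterov Yu., Nemirovski A. Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. 8 (2008).

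[NP. 1987] Newey W.K., Powell J.L. Asymmetric least squares estimation and testing. Econometrica 55 (1987).

[NS. 1973] Nemirovskii A.S., Semenov S.M. On polynomial approximation of functions on Hilbert space. Math. USSR-Sb. 21 (1973).

[NT. 2002] Nesterov Yu., Todd M.J. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. 2 (2002).

[ZFD. 2026] Zhang R.-J., Fu W., Dai Y.-H. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404.
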